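# String stability under white sensor noise: a threshold at the fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time chain of $N+1$ double integrators under bounded disturbances. Each vehicle observes only a fixed number of neighboring gaps, through white noise. Gain, bandwidth and memory are unrestricted. We prove that the time-averaged $p$-th moment of the spacing errors ($p\ge2$) can be bounded independently of $N$ if and only if $p<4$. For $p>4$, its $p$-th root has optimal order $N^{(p-4)/(5p)}$ up to logarithmic factors. Over linear time-invariant controllers the optimal order is $N^{1/5}$ for every $p$. Our nonlinear controller passes messages through brief displacements, and uses a common clock, the vehicle indices and very large accelerations. Up to logarithmic factors, bounded mean-square errors require accelerations of order $N^{3/4}$ in root mean square.

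## I. Introduction

A chain of vehicles is string stable when local feedback keeps its spacing errors within a bound that does not depend on the length of the chain. For double integrators that have only relative measurements, the literature mostly describes obstacles:

- Identical linear time-invariant (LTI) controllers that follow a predecessor amplify some disturbances [1], [2]. This persists with several forms of linear communication [3].
- Under random forcing, lower bounds on formation errors are known for static and first-order linear controllers [4], [5].
- Measurement and channel noise have been analyzed for particular linear architectures, such as distributed integral control [6] and platoons with time headway [7].
- Farnam and Sarlette [8] go beyond linearity. For homogeneous controllers with sampling period $\Delta t$ and perfect local communication, they exhibit a bounded disturbance that causes errors of order $N\Delta t^2$.

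The last bound rests on information advancing by only a few vehicles per sample, and it vanishes as $\Delta t\to0$. Its authors argue informally that faster updates would be paid for in precision, and they conjecture that reasonable continuous-time controllers fail too. This suggests a question. Can sensor noise *alone* take over the role of the sampling period? If every limit on the controller is removed, how small can the errors be made?

There is a reason to expect a limit. A vehicle learns about the chain only by watching gaps, so the errors that we want to keep small are also the only carriers of information. The present note makes this conflict quantitative. Our main result is:

> With white noise on the gap sensors, no other communication, and no restriction on control effort, the best time-averaged $L_p$ spacing error under bounded disturbances has the following order.
>
> | Exponent | All controllers | LTI controllers |
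> |---|---|---|
> | $2\le p<4$ | bounded | $N^{1/5}$ |
> | $p=4$ | between $(\log N)^{1/10}$ and a power of $\log N$ | $N^{1/5}$ |
> | $4<p<\infty$ | $N^{(p-4)/(5p)}$, up to logarithms | $N^{1/5}$ |
>
> The lower bounds allow bidirectional, heterogeneous and $N$-dependent controllers. The upper bounds use only the gap to the predecessor. The nonlinear ones also use a common clock and the vehicle index.

We also determine the tradeoff between mean-square error and control effort up to logarithms, and give a lower bound on peak errors. To our knowledge, these are the first lower bounds for string stability that need neither linearity, nor a sampling period, nor a bound on gain.

Several ingredients have precedents. The speed of information along noisy relays is studied in [9], [10], and the effect of moment constraints on relay chains in [11]. Our inequality (7) has the shape of the error recursion for the linear scheme in [10], and of Lacker's entropy hierarchy [12]. Signalling through the plant goes back to Witsenhausen [13]. Sending a number modulo the receiver's uncertainty is the binning idea of Wyner and Ziv [14].

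Section II gives the model, Section III the lower bounds, and Section IV the controllers. Section V discusses what remains open.

## II. Problem definition

### A. Model setting

The vehicles $k=0,\dots,N$ start at rest in their nominal positions. All signals are zero for $t<0$. For $k\ge1$, *link* $k$ has spacing error $e_k=x_{k-1}-x_k$ and sensor output $y_k$:

$$\ddot x_k=u_k+d_k,\qquad dy_k=e_k\,dt+\eta\,dB_k. \tag{1}$$

The $B_k$ are independent standard Brownian motions. A disturbance is *admissible* if it is deterministic, measurable and satisfies $|d_k(t)|\le\alpha$ for all $k,t$. Here $\alpha,\eta>0$. Measuring length in units of $(\alpha\eta^4)^{1/5}$ and time in units of $(\eta/\alpha)^{2/5}$, we take $\alpha=\eta=1$.

A controller is a family of progressively measurable functionals

$$u_k(t)=f_k\big(t,\;\{y_i(s):s\le t,\ |i-k|\le m\}\big). \tag{2}$$

We require that $u_k$ be locally integrable for every continuous $y$, and that the closed loop have a weak solution for every admissible $d$. Its law is then unique by Girsanov's theorem. The controller is *LTI* if $u_k(t)=\sum_{|i-k|\le m}\int_0^tK_{ki}(t-s)\,dy_i(s)$ with $K_{ki}\in C^1[0,\infty)$. This includes all strictly proper rational controllers.

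**Assumptions implied by the model:**

- The range $m\ge0$ is independent of $N$. The $f_k$ may depend on $k$ and $N$ in any way.
- Only gaps are measured. Velocities must be inferred from them.
- Controllers exchange no messages over a separate channel (see Remark 2).

We write $x_k=X_k+D_k$, where $X_k$ and $D_k$ are the double integrals of $u_k$ and $d_k$. Vehicle $k$ knows its own $X_k$ exactly.

### B. Control objective

For $2\le p<\infty$, set

$$\|f\|_p=\sup_{T>0}\Big(\frac1T\int_0^T\mathbb E|f(t)|^p\,dt\Big)^{1/p},\qquad J_p=\sup_d\max_k\|e_k\|_p,\qquad U=\sup_d\max_k\|u_k\|_2,$$

where $d$ ranges over admissible disturbances. We call $U$ the *effort*.

**Definition 1:** *A sequence of controllers, one for each $N$, is string stable in $p$-th moment if $\sup_NJ_p<\infty$.*

**Remark 1:** Definition 3 of [8] takes a $p$-norm over time and a maximum over vehicles. Since the noise never stops, we use a time average in place of the time sum. Our lower bounds apply a fortiori to $\sup_t\mathbb E|e_k(t)|^p$. Our nonlinear upper bounds do rely on the averaging. $\square$

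Throughout, $c,C>0$ denote constants that depend only on $m$ and $p$. We will use the kernel $\kappa(s)=4-6s$ on $[0,1]$, which satisfies $\int\kappa=1$, $\int s\kappa=0$ and $\int\kappa^2=4$.

## III. Main impossibility result

As in [8], we examine the chain before information has had time to cross it. Here the propagation speed is not given by the model, so we bound it in terms of the errors themselves.

### A. A disturbance that is slow to be noticed

Let $w=m+1$. A *cell* consists of a set of links $Q=\{a+1,\dots,a+L\}$, with $L$ a multiple of $16w$, and a time window $I=[t_0,t_0+T)$. For $\mu>0$, apply a ramp to the middle half of the cell:

$$\varphi_k(t)=\begin{cases}\mu\,(t-t_0)/T&\text{if }t\in I\text{ and }a+L/4\le k<a+3L/4,\\0&\text{otherwise.}\end{cases}$$

We take $d=d^0+\theta\varphi$, where $d^0$ is fixed and $\theta=\pm1$ is a fair sign independent of the noise. The sign enters directly only at the two links $\Sigma=\{a+L/4,\ a+3L/4\}$. We monitor the bending of the cell,

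$$H=x_a-2x_{a+L/2}+x_{a+L}=\sum_{k=a+1}^{a+L/2}e_k-\sum_{k=a+L/2+1}^{a+L}e_k. \tag{3}$$

For $r\ge0$, let $O_r$ be the set of all links at distance more than $rw$ from $\Sigma$. Let $\mathcal Y_r(t)$ be generated by their sensor outputs up to time $t$, and put

$$M_r(t)=\mathbb E[\theta\mid\mathcal Y_r(t)],\qquad V_r(t)=\mathbb EM_r(t)^2.$$

Then $V_r\le1$, $V_r$ is nondecreasing in time, $V_r(t_0)=0$, and $V_{r-1}-V_r=\mathbb E(M_{r-1}-M_r)^2$. By (2), $X_{k-1}-X_k$ depends only on the $y_i$ with $|i-k|\le w$. Hence

$$e_k(t)\text{ is }\mathcal Y_{r-1}(t)\text{-measurable for }k\in O_r,\ r\ge1. \tag{4}$$

We use the filtering theorem of [15] in the following form. Let $dy=b\,dt+dB$, where $B$ is a vector Brownian motion for a filtration to which $b$ is adapted. Let $\theta$ be centered, square integrable and measurable at time $0$, with $\mathbb E\int_0^t(1+\theta^2)|b|^2<\infty$. If $\mathcal Y$ is the filtration of $y$, then $\mathbb E[\theta\mid\mathcal Y(t)]$ is the stochastic integral of $\operatorname{Cov}(\theta,b(s)\mid\mathcal Y(s))$ against the innovation Brownian motion. The Itô isometry therefore gives, for almost every $t$,

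$$\dot V_r=\sum_{k\in O_r}\mathbb E\big[\operatorname{Cov}(\theta,e_k\mid\mathcal Y_r)^2\big]. \tag{5}$$

The next lemma says that either the cell bends, or its links spend energy at high amplitude.

**Lemma 1:** *Assume that $J_2<\infty$ and that $d^0\pm\varphi$ are admissible. Let $\epsilon_k=e_k-\tilde e_k$, where $\tilde e_k$ is any process adapted to $y_k$ with finite mean energy on $I$. Set $R=L/(8w)$, $A^2=L/(256w^2T)$ and*

$$\Xi=\frac1T\int_I\mathbb E\,(H/L)^2\,dt,\qquad \Gamma=\frac1{LT}\sum_{k\in Q}\int_I\mathbb E\big[\epsilon_k^2\,1_{|\epsilon_k|>A}\big]\,dt.$$

*Then*

$$1-\frac{63L^2}{\mu^2T^4}\,\Xi\;\le\;V_R(t_0+T)\;\le\;\frac14+16wT\,\Gamma. \tag{6}$$

*Proof:* Let $1\le r\le R$. By (4), the terms of (5) with $k\in O_{r+1}$ vanish. At most $4w$ terms remain. In each, the covariance equals $\mathbb E[(\theta-M_r)\epsilon_k\mid\mathcal Y_r]$, because $\tilde e_k$ is $\mathcal Y_r$-measurable. By (4) again, this is

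$$\mathbb E\big[(M_{r-1}-M_r)\,\epsilon_k1_{|\epsilon_k|\le A}\mid\mathcal Y_r\big]+\mathbb E\big[(\theta-M_r)\,\epsilon_k1_{|\epsilon_k|>A}\mid\mathcal Y_r\big].$$

Cauchy–Schwarz and $\operatorname{Var}(\theta\mid\mathcal Y_r)\le1$ give

$$\dot V_r\le8wA^2(V_{r-1}-V_r)+2\sum_{k\in O_r\setminus O_{r+1}}\mathbb E\big[\epsilon_k^2\,1_{|\epsilon_k|>A}\big]. \tag{7}$$

The sets $O_r\setminus O_{r+1}$ are disjoint. They lie within distance $L/8+w<L/4$ of $\Sigma$, hence in $Q$. Sum (7) over $r$ and integrate over $I$. The first terms telescope and $V_R\le V_r$, so

$$R\,V_R(t_0+T)\le8wA^2T+2LT\,\Gamma.$$

This is the right inequality in (6).

The three vehicles in (3) use only sensors at distance at least $L/4-m>Rw$ from $\Sigma$. Only the middle one feels $\varphi$. Thus, for $t_0\le t\le t_0+T$,

$$H(t)=Y(t)-\theta\mu\,\frac{(t-t_0)^3}{3T},\qquad Y(t)\text{ being }\mathcal Y_R(t)\text{-measurable}. \tag{8}$$

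The best estimate of $\theta$ from $\mathcal Y_R(t)$ has mean-square error $1-V_R(t)$. Therefore

$$\mathbb EH(t)^2\ge\frac{\mu^2(t-t_0)^6}{9T^2}\big(1-V_R(t_0+T)\big).$$

Averaging over $I$ gives the left inequality. $\square$

### B. Consequences for string stability

**Theorem 2:** *For all $N\ge C$, every controller (2) for the system (1) satisfies the following.*

**(a)** *If $p>4$, then $J_p\ge cN^{(p-4)/(5p)}$.*

**(b)** *$J_4\ge c(\log N)^{1/10}$.*

**(c)** *$J_2\ge cN^{3/5}(1+U)^{-4/5}(\log N)^{-8/5}$.*

**(d)** *For some admissible disturbance, with probability at least $1/4$, some $|e_k|$ reaches $cN^{1/5}$ by time $N^{3/5}$.*

**(e)** *If the controller is LTI, then $J_2\ge cN^{1/5}$.*

*Proof:* Except in (b), we use one cell with $a=t_0=0$, $\mu=1$, $d^0=0$, and $L$ the largest multiple of $16w$ not exceeding $N$. Except in (c), we take $\tilde e_k=0$. Let $G$ denote the cost to be bounded from below. We may assume $G<\infty$. Then $G\ge J_2>0$, since (6) excludes $\Xi=\Gamma=0$.

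**(a)** Choose $T^2=16LG$. By (3) we have $\Xi\le G^2$, so the left side of (6) exceeds $3/4$. Hence

$$T\,\Gamma\ge1/(32w). \tag{9}$$

Since $\Gamma\le G^pA^{2-p}$, we obtain $G^p\ge cL^{p/2-1}T^{-p/2}$. Substituting $T$ gives $G^{5p/4}\ge cL^{p/4-1}$.

**(b)** A single cell would only give a constant, so we superpose scales. Let $n$ be the largest integer with $16w\,4^n\le N$. Set

$$\rho=16G\sqrt n,\qquad L_j=16w\,4^j,\qquad T_j=\sqrt{\rho L_j},\qquad j=1,\dots,n.$$

For each $j$, tile $\{1,\dots,L_n\}\times[0,T_n)$ with cells of size $L_j\times T_j$. Give each cell an independent fair sign and a ramp with $\mu=1/n$. The sum of all these signed ramps is admissible.

Apply (6) to each cell, conditionally on the other signs. Then average over those signs and over the cells of scale $j$. Writing $\Xi_j,\Gamma_j$ for the averages, we get

$$\frac34\le\frac{63n^2}{\rho^2}\,\Xi_j+16wT_j\Gamma_j. \tag{10}$$

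At each time, the quantities $H/\sqrt{L_j}$ are coefficients of $(e_1,\dots,e_{L_n})$ along orthonormal Haar vectors. Bessel's inequality gives $\sum_j\Xi_j\le G^2$.

The squared thresholds $A_j^2=T_j/(256w^2\rho)$ double from one scale to the next. Thus $\sum_jT_j1_{|e|>A_j}\le512w^2\rho\,e^2$ for every real $e$, and so $\sum_jT_j\Gamma_j\le C\rho G^4$. Summing (10) yields $3n/4\le n/4+CG^5\sqrt n$, whence $G\ge cn^{1/10}$.

**(c)** Take $T^2=16LG$, so that (9) holds for every choice of $\tilde e_k$. Choose

$$\tilde e_k(t)=\frac1\tau\int_{t-\tau}^t\kappa\Big(\frac{t-s}\tau\Big)\,dy_k(s),\qquad \tau=\frac{128\log N}{A^2}.$$

Then $\epsilon_k=\epsilon'_k+\zeta_k$, where $\zeta_k(t)$ is centered Gaussian with variance at most $4/\tau$. By Taylor's formula, $|\epsilon_k'(t)|\le2\tau\int_{t-\tau}^t|\ddot e_k|$. As $\|\ddot e_k\|_2\le2(1+U)$, we have $\|\epsilon_k'\|_2^2\le16\tau^4(1+U)^2$. Moreover,

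$$\epsilon_k^2\,1_{|\epsilon_k|>A}\le4\epsilon_k'^2+4\zeta_k^2\,1_{|\zeta_k|>A/2},\qquad \mathbb E\big[\zeta_k^2\,1_{|\zeta_k|>A/2}\big]\le\frac{10}\tau e^{-A^2\tau/64}\le\frac{A^2}{N^2}.$$

The Gaussian term thus contributes at most $1/N$ to $T\Gamma$. For large $N$, (9) gives $T\tau^4(1+U)^2\ge c$. Since $\tau=CT(\log N)/L$, this reads

$$T^5\ge cL^4(1+U)^{-2}(\log N)^{-4}.$$

We conclude with $G=T^2/(16L)$.

**(d)** Take $T=L^{3/5}$, so that $A=L^{1/5}/(16w)$. Consider an auxiliary system in which each sensor drift is clipped to $[-A,A]$. By Girsanov's theorem it is well defined, and its law agrees with the original one until some $|e_k|$ first reaches $A$.

In this system, (4), (5) and (7) hold for the clipped drifts, without any moment assumption and with no tail term. Hence $V_R(T)\le1/4$. Any guess of $\theta$ based on $\mathcal Y_R(T)$ is therefore correct with probability at most $(1+\mathbb E|M_R(T)|)/2\le3/4$.

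If no $|e_k|$ reaches $A$ by time $T$, then $|H(T)|<LA<T^2/3$, and by (8) the sign of $Y(T)$ equals $\theta$. This event thus has probability at most $3/4$, in both systems. One of $\pm\varphi$ has the claimed property.

**(e)** Take $T^2=16LG$, and now let $\theta$ be standard Gaussian. By linearity, $e_k$ is the sum of $\theta$ times the deterministic response to $\varphi$, and of an independent noise response.

By time invariance, the variance of the noise response is nondecreasing. Its time averages are at most $G^2$, so it never exceeds $G^2$. On $[0,T]$, the response to $\varphi$ is $T^{-1}\int_0^ts_k$, where $s_k$ is the mean response to a unit step on the same vehicles. Since $\|s_k\|_2\le G$, it is at most $G$ in absolute value. Thus $\mathbb Ee_k(t)^2\le2G^2$ on $[0,T]$.

All variables are jointly Gaussian, so the conditional covariances in (5) are deterministic. By (4) they equal $\mathbb E[(M_{r-1}-M_r)e_k]$. Hence $\dot V_r\le8wG^2(V_{r-1}-V_r)$, and summing as before gives $V_R(T)\le64w^2G^2T/L$.

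The proof of the left inequality in (6) is unchanged. With $\Xi\le2G^2$ it gives $V_R(T)\ge1/2$. Therefore $G^2T\ge cL$, that is, $G^5\ge cL$. $\square$

## IV. Controllers that meet the bounds

From here on $m=0$: vehicle $k$ uses only $y_k$, and the leader observes nothing.

### A. A linear controller

Let $F_\omega(s)=(1+s/\omega)^{-3}$. Take $\omega=N^{2/5}$ and define

$$S=(1-F_\omega)(1-F_{\omega/N}),\qquad W=1-S.$$

Set $u_0=0$, and let each follower apply the strictly proper transfer function $s^2W/S$ to $\dot y_k$.

**Theorem 3:** *This LTI controller has $J_p\le CN^{1/5}$ for each $2\le p<\infty$.*

*Proof:* The closed loop is $x_k=W(x_{k-1}+\dot B_k)+SD_k$. Hence

$$e_k=SW^{k-1}D_0-SD_k-W\dot B_k+\sum_{i=1}^{k-1}SW^{k-1-i}\,(SD_i+W\dot B_i).$$

Let $|\cdot|_*$ denote the induced $L_\infty$ gain. For any $\lambda>0$, the impulse response of $F_\lambda$ is a probability density with mean $3/\lambda$. We have

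$$|F_\lambda|_*=1,\qquad |(1-F_\lambda)/s|_*=3/\lambda,\qquad |sF_\lambda|_*\le2\lambda.$$

Since $W-F_\omega=(1-F_\omega)F_{\omega/N}$, it follows that $|W-F_\omega|_*\le6/N$, and so $|W^i|_*\le e^6$ for $i\le N$. Also $|S/s^2|_*\le9N/\omega^2$ and $|S/s|_*\le6/\omega$. With $D_i=d_i/s^2$, these bounds give $|\mathbb Ee_k(t)|\le CN/\omega^2$.

The variance of $e_k(t)$ is at most the integral over real frequencies $\Omega$ of

$$\frac1{2\pi}|W|^2\Big(1+|S|^2\sum_{0\le i<N}|W|^{2i}\Big).$$

For $\Omega\ne0$, put $\delta=1-|F_\omega|$. Then $|W|^{2i}\le e^{12}e^{-2i\delta}$, so the sum is at most $C/\delta$. On the other hand, $|S|^2\le C\min(1,\Omega^2/\omega^2)\le C\delta$. Since $|W|\le|F_\omega|+2|F_{\omega/N}|$, the variance is at most $C\omega$.

Finally, $e_k(t)$ is Gaussian and $N/\omega^2=\sqrt\omega=N^{1/5}$. $\square$

### B. A controller that signals by moving

We now split the motion into dyadic time scales. At each scale, the vehicles agree on a reference over a long stretch of the chain by relaying bits as brief displacements. We prescribe $X_k$ causally, as a $C^1$ and piecewise smooth function, and set $u_k=\ddot X_k$.

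Fix a parameter $1\le\gamma\le N$. For each *level* $j\ge0$, define

$$T_j=2^j,\qquad L_j=\min\big\{N+1,\ \lceil(j+1)^24^j/\gamma\rceil\big\},\qquad b_j=7(j+1).$$

Note that $L_j\le(j+1)^24^j\le16^j$.

**Samples.** For a signal $f$, let $\bar f(n)=\int_0^1\kappa(s)f(n-s)\,ds$. This equals $f(n)$ when $f$ is affine. At time $n\ge1$, vehicle $k$ knows

$$\int_{n-1}^n\kappa(n-t)\,dy_k(t)=\bar e_k(n)+\nu_k(n).$$

The $\nu_k(n)$ are independent $\mathcal N(0,4)$ variables, and we set them to zero for $n\le0$. Put $g_k=D_{k-1}-D_k$ and $z_k=\bar g_k+\nu_k$.

**Time scales.** Let $\beta$ be the quadratic cardinal B-spline supported on $[0,3]$, and let $\beta_{j,n}(t)=\beta(t/T_j-n-1)$. For each $j$, these nonnegative $C^1$ functions sum to one. The function $\beta_{j,n}$ vanishes before $(n+1)T_j$ and is centered at $(n+5/2)T_j$. Consequently, the extrapolation operator

$$E_jz=\sum_n\Big(\tfrac72z(nT_j)-\tfrac52z((n-1)T_j)\Big)\beta_{j,n}$$

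reproduces affine functions. The refinement identity

$$4\beta_{j+1,n}=\beta_{j,2n+1}+3\beta_{j,2n+2}+3\beta_{j,2n+3}+\beta_{j,2n+4}$$

shows that $E_jz-E_{j+1}z=\sum_nc_{j,n}(z)\beta_{j,n}$. Here $c_{j,n}(z)$ is a linear combination of the $z(iT_j)$ with $n-6\le i\le n$. Its coefficients have absolute sum at most $12$, and it vanishes on affine sequences.

If $z(n)=0$ for $n\le0$, then $E_jz=0$ on $[0,2T_j]$. We thus have the locally finite expansion

$$E_0z=\sum_{j\ge0}\sum_{n\ge1}c_{j,n}(z)\,\beta_{j,n}. \tag{11}$$

Subtracting a tangent line from $f$ shows that, for an absolute constant $C_0$, the condition $|\ddot f|\le2$ implies

$$|c_{j,n}(\bar f)|\le C_04^j,\qquad |E_0\bar f-f|\le C_0,\qquad |(E_j\bar f)''|\le C_0. \tag{12}$$

The commanded displacement will be

$$X_k=Z_k+P_k,\qquad Z_k=\sum_{j\ge0}\sum_{n\ge1}\hat q_{k,j,n}\,\beta_{j,n},$$

where $P_k$ is a train of pulses. The coefficient $\hat q_{k,j,n}$ is computed during the *period* $[nT_j,(n+1)T_j]$, so it is ready when $\beta_{j,n}$ starts.

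**Sending a bit.** In every unit interval $[i,i+1]$, reserve disjoint subintervals of length $1/(2(j+1)^2)$, one for each level $j$. Cut the subinterval of level $j$ into $\lceil2L_jb_j/T_j\rceil$ equal *slots*, of length $\delta_j$. Each period of level $j$ then contains at least $2L_jb_j$ slots of that level.

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, orthogonal to $1$, $s$ and $s^2$. For a slot starting at $t_1$, let $\chi(t)=\delta_j^{-1/2}\psi((t-t_1)/\delta_j)$. Vehicle $k-1$ sends a bit by setting $P_{k-1}=\pm(j+1)\chi$ on the slot. Vehicle $k$ reads the sign of

$$\int\chi\,(dy_k+X_k\,dt)=\pm(j+1)+\int\chi\,g_k\,dt+\int\chi\,dB_k.$$

The term $Z_{k-1}$ has dropped out because it is quadratic on each unit interval. By Taylor's formula, $|\int\chi g_k|\le\delta_j^{5/2}/\sqrt5<1/2$. A wrong reading thus forces the standard Gaussian $\int\chi\,dB_k$ to exceed $(j+1)/2$ in absolute value. Whatever errors occurred earlier,

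$$\mathbb P(\text{a given bit of level }j\text{ is misread})\le2e^{-(j+1)^2/8}. \tag{13}$$

**Messages.** Fix $j\ge0$ and $n\ge1$. We drop these indices from the messages, and write $L=L_j$ and $\Lambda=4C_04^j$. Vehicles whose index is a multiple of $L$ are *anchors*. We want each vehicle $k$ with $a\le k<a+2L$, where $a$ is an anchor, to learn

$$\sigma_{a,k}=\sum_{i=a+1}^kc_{j,n}(z_i)=c_{j,n}(\bar D_a-\bar D_k)+\sum_{i=a+1}^kc_{j,n}(\nu_i). \tag{14}$$

The protocol works modulo $\Lambda$:

1. The anchor starts with $\xi_a=-c_{j,n}(\bar X_a)$.
2. Vehicle $k-1$ rounds $\xi_{k-1}$ to the nearest of $2^{b_j}$ equally spaced residues. It sends the result in the $(k-a)$-th group of $b_j$ slots of the period.
3. Vehicle $k$ adds $c_{j,n}(\bar e_k+\nu_k)$ to the value that it reads, and calls the result $\xi_k$.
4. Its estimate $\hat\sigma_{a,k}$ is the representative of $\xi_k+c_{j,n}(\bar X_k)$ in $[-\Lambda/2,\Lambda/2)$.

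Each link carries the messages of at most two anchors, in different slots. Since $\bar e_i+\nu_i=\bar X_{i-1}-\bar X_i+z_i$, the commanded displacements telescope. Without rounding or misread bits, we would have $\hat\sigma_{a,k}\equiv\sigma_{a,k}$ modulo $\Lambda$. This holds whatever the $X_i$ are, so a mistake in one level or period does not contaminate another.

**Coefficients.** For vehicle $k$, let $a=L\lfloor k/L\rfloor$, $a^-=\max(a-L,0)$ and $\lambda=(k-a)/L$. It sets

$$\hat q_k=\lambda\,\hat\sigma_{a,k}+(1-\lambda)\,\hat\sigma_{a^-,k}.$$

This completes the controller. Only finitely many levels are active on any bounded time interval, and the closed loop is well defined by induction on $k$.

**Lemma 4:** *For every admissible disturbance, every $2\le p<\infty$, and all $k,t$,*

$$\big(\mathbb E\,|e_k(t)-P_{k-1}(t)+P_k(t)|^p\big)^{1/p}\le C\gamma.$$

*Proof:* In (14), the deterministic term is at most $\Lambda/4$ in absolute value, by (12). The Gaussian term has variance at most $CL_j$. Hence $\|\sigma_{a,k}\|_{L^{2p}}\le C4^j$, where $L^{2p}$ refers to the probability space.

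The total rounding error along a message is at most $2L_j\Lambda2^{-b_j}\le\Lambda8^{-j}/64$. Suppose that no bit of the message is misread and that the Gaussian term is at most $\Lambda/8$ in absolute value. Then step 4 picks the correct representative, and $|\hat\sigma_{a,k}-\sigma_{a,k}|\le C2^{-j}$. By (13), the complementary event has probability at most

$$4L_jb_j\,e^{-(j+1)^2/8}+2e^{-c4^j/(j+1)^2}\le Ce^{-cj^2}.$$

Since always $|\hat\sigma_{a,k}|\le\Lambda/2$, Hölder's inequality gives $\|\hat\sigma_{a,k}-\sigma_{a,k}\|_{L^p}\le C2^{-j}$. Define $q_k$ like $\hat q_k$, with $\sigma$ in place of $\hat\sigma$. Then

$$\|\hat q_k-q_k\|_{L^p}\le C2^{-j}. \tag{15}$$

Now let $a,a^-$ be the anchors used by vehicle $k-1$. For $a\le i\le a+L$ we have $q_i=\sigma_{a^-,i}-\frac{i-a}L\,\sigma_{a^-,a}$. This includes $i=a+L$, where both sides equal $\sigma_{a,a+L}$. Therefore

$$q_k-q_{k-1}=c_{j,n}(z_k)-\sigma_{a^-,a}/L_j. \tag{16}$$

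If $L_j=N+1$, then $a=a^-=0$ and the last term vanishes. Otherwise its $L^p$ norm is at most $C4^j/L_j\le C\gamma/(j+1)^2$.

Multiply (16) by $\beta_{j,n}(t)$ and sum over $j,n$. Using (11), (15) and $\sum_n\beta_{j,n}\le1$, we get

$$\|Z_k(t)-Z_{k-1}(t)-E_0z_k(t)\|_{L^p}\le C\gamma.$$

By (12), also $\|E_0z_k(t)-g_k(t)\|_{L^p}\le C$. The claim follows from $e_k-P_{k-1}+P_k=g_k-(Z_k-Z_{k-1})$. $\square$

It remains to account for the pulses. This is where the exponent $4$ appears.

**Theorem 5:** *For $N\ge3$ and $1\le\gamma\le N$, the above controller satisfies*

$$\begin{aligned}
J_p&\le C\gamma&&\text{if }2\le p<4,\\
J_p&\le C\gamma+C(\log N)^C\,N^{1/4-1/p}\,\gamma^{-1/4}&&\text{if }4\le p<\infty,\\
U&\le C(\log N)^C\big(1+N^{3/4}\gamma^{-5/4}\big).
\end{aligned}$$

*Moreover, there is one controller, depending on the clock and on $k$ but not on $N$, that is string stable in $p$-th moment for all $2\le p<4$.*

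*Proof:* Level $j$ starts at time $T_j$, so at most $T/T_j$ of its periods meet $[0,T]$. In each period a vehicle sends at most $2b_j$ pulses. All its pulses have disjoint supports. Hence

$$\|P_k\|_p^p\le C\sum_j\frac{(j+1)^{p+1}}{T_j}\,\delta_j^{-(p/2-1)},\qquad \|\ddot P_k\|_2^2\le C\sum_j\frac{(j+1)^3}{T_j}\,\delta_j^{-4}.$$

By construction, $1/\delta_j\le C(j+1)^5(1+v_j)$ with $v_j=\min(N/T_j,\ T_j/\gamma)$. The two sums are therefore at most $C(1+\Phi(s))$, for $s=p/2-1$ and $s=4$ respectively, where

$$\Phi(s)=\sum_j(j+1)^C\,T_j^{-1}v_j^s.$$

If $s<1$, then $\Phi(s)\le C$ because $v_j\le T_j$.

If $s\ge1$, the function $T\mapsto T^{-1}\min(N/T,T/\gamma)^s$ is nondecreasing up to $T=\sqrt{\gamma N}\le N$ and decays as $T^{-1-s}$ afterwards. Thus

$$\Phi(s)\le C(\log N)^C\,N^{(s-1)/2}\,\gamma^{-(s+1)/2}.$$

With Lemma 4, this proves both bounds on $J_p$. It also bounds the contribution of $\ddot P_k$ to $U$.

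For $\ddot Z_k$, let $j_0\le C\log N$ be the first level with $L_j=N+1$. Each lower level contributes at most $C$, because $|\hat q_{k,j,n}|\le2C_04^j$ and $\sum_n|\beta_{j,n}''|\le C4^{-j}$.

For $j\ge j_0$ we have $q_k=\sigma_{0,k}$. Up to the summable errors (15), these levels add up to $E_{j_0}(z_1+\dots+z_k)$. By (12), its second derivative has $L^2$ norm at most $C_0+C\sqrt N\,4^{-j_0}$ at almost every time. This is bounded because $N<16^{j_0}$. Hence $\|\ddot Z_k\|_2\le C\log N$.

For the last assertion, take $L_j=(j+1)^24^j$ without the cap $N+1$, and let every vehicle act as in an infinite chain. Lemma 4 and the case $s<1$ apply unchanged, with $\gamma=1$ and $v_j=T_j$. $\square$

Choose $\gamma=1$ for $p\le4$, and $\gamma=N^{(p-4)/(5p)}$ for $p>4$. Theorems 2, 3 and 5 then give the table in the Introduction.

### C. How telling is mean-square string stability?

The threshold has a simple informal explanation. To keep the gaps bounded at time scale $T$, news must cross about $T^2$ links in time $T$. A bit sent in time $1/T$ needs amplitude $\sqrt T$ to rise above the noise. It occupies a fraction $T^{-2}$ of the time, so it costs $T^{p/2-2}$ in $p$-th moment. This is summable over dyadic scales exactly when $p<4$.

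Mean-square string stability is therefore attainable, but at a high price:

- **Effort.** By Theorem 2(c), bounded $J_2$ requires $U\ge cN^{3/4}/(\log N)^2$, with $c$ depending on the bound. Theorem 5 attains this up to logarithms. More generally, the two theorems identify the tradeoff $J_2\approx N^{3/5}U^{-4/5}$ for $1\le U\le N^{3/4}$, up to logarithmic factors in both variables.
- **Peaks.** By Theorem 2(d), even a controller with bounded $J_2$ suffers errors of order $N^{1/5}$ with probability at least $1/4$, under some admissible disturbance.

**Remark 2:** Suppose that each link also carries a bounded number of radio channels $dy'=h\,dt+dB'$ with independent noises. Each input $h$ is chosen by an adjacent vehicle, and the outputs are available in (2) like $y_k$. The outcome then depends on how $h$ is constrained.

If $|h|$ has a fixed bound, (7) gains a constant multiple of $V_{r-1}-V_r$, and the right side of (6) gains $O(T/L)$. In the proof of Theorem 2(a) we may assume $G\le N^{1/5}$, so this term tends to zero and the conclusion stands.

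If only the mean power of $h$ is limited, we can take $\gamma=1$, send the pulses $P_k$ by radio, and set $X_k=Z_k$. The power used is bounded independently of $N$, and the proof of Lemma 4 bounds every moment of every gap at every time. Thus a sufficiently large but fixed channel capacity is compatible with string stability in all moments. $\square$

## V. Concluding discussion

Sensor noise can take over the role that the sampling period plays in [8]. In our model, string stability is impossible if the controller is LTI, if its effort is bounded, or if errors are measured by a moment of order at least four. This gives precise versions of the continuous-time conjecture of [8], without assuming homogeneity. When none of these conditions is imposed, string stability is achievable.

Three points remain open:

- We have not determined the logarithmic factors for $p\ge4$, nor those in the effort tradeoff.
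- Our nonlinear controller uses the vehicle index, synchronized clocks and a memory that grows with time. We do not know whether identical time-invariant controllers can reach the same threshold.
- We have treated sensors of relative position only. Direct noisy measurements of relative velocity provide a different channel, and our lower bounds do not cover them.

## References

[1] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Automatic Control*, vol. 41, 1996.

[2] P. Seiler, A. Pant and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[3] A. Farnam and A. Sarlette, "About string stability of a vehicle chain with unidirectional controller," arXiv:1810.12616.

[4] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: dimension-dependent limitations of local feedback," arXiv:1112.4011.

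[5] E. Tegling, P. Mitra, H. Sandberg and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880.

[6] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187.

[7] F. J. Vargas, M. A. Gordon, A. A. Peters and A. I. Maass, "On stochastic string stability with applications to platooning over additive noise channels," arXiv:2403.05718.

[8] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

[9] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," *Proc. ACM Symp. Theory of Computing*, 1994.

[10] E. Domanovitz, A. Khina, T. Philosof and Y. Kochman, "Information velocity of cascaded Gaussian channels with feedback," arXiv:2311.14223.

[11] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," *IEEE Trans. Information Theory*, vol. 62, 2016.

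[12] D. Lacker, "Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions," *Probability and Mathematical Physics*, vol. 4, 2023.

[13] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[14] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Information Theory*, vol. 22, 1976.

[15] M. Fujisaki, G. Kallianpur and H. Kunita, "Stochastic differential equations for the non linear filtering problem," *Osaka J. Math.*, vol. 9, 1972.
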